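# Counting Projected Extensions with Few Hidden Arguments: Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fichte, Hecher, and Meier count the projected extensions of an argumentation framework in time double or triple exponential in its treewidth $k$. They ask whether the number of projection arguments can be exploited as well. We answer this question for large projection sets, which hide only $q$ arguments. Up to polynomial factors, we obtain runtime $2^{O(3^{q/3}+k)}$ for stable, $2^{O(3^{q/3}\log q+k)}$ for admissible, and $2^{O(2^q+k\cdot 2^q/\sqrt q)}$ for complete semantics. Unless FPT = W[1], none of the functions $3^{q/3}$, $3^{q/3}\log q$, and $2^q/\sqrt q$ can be replaced by one of smaller order. For preferred, semi-stable, and stage semantics, we obtain runtime $2^{q\cdot 2^{O(k)}}$. Here $q$ cannot be replaced by $q^{1-\varepsilon}$ unless 3-SAT with $m$ clauses is solvable in time $2^{O(m^{1-\delta})}$ for some $\delta>0$.

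## 1 Introduction

Abstract argumentation [4] describes a debate by a directed graph of arguments and attacks. A semantics singles out the jointly acceptable sets of arguments, called extensions. In projected credulous counting, we take the extensions that contain a given argument and count their distinct restrictions to a set $P$ of projection arguments. We call the arguments outside $P$ *hidden*.

Fichte, Hecher, and Meier [9] solve this problem by dynamic programming (DP). Their runtime is double exponential in the treewidth $k$ for stable, admissible, and complete semantics, and triple exponential for preferred, semi-stable, and stage semantics. This is one exponential more than for counting without projection, however few arguments are hidden. In their conclusion, they ask whether a small or large number of projection arguments permits faster algorithms.

We determine how much can be gained when the number $q$ of hidden arguments is small. The answer separates three semantics that look alike in terms of treewidth alone. We show the following, omitting polynomial factors.

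- For stable, admissible, and complete semantics, we give the bounds below (Theorems 5, 7, and 12).

| Semantics | Runtime | Impossible unless FPT = W[1] |
|---|---|---|
| stable | $2^{O(3^{q/3}+k)}$ | $2^{o(3^{q/3})}$, even if $k\le q+5$ |
| admissible | $2^{O(3^{q/3}\log q+k)}$ | $2^{o(3^{q/3}\log q)}$, even if $k\le q+5$ |
| complete | $2^{O(2^q)}\cdot 2^{k\cdot O(2^q/\sqrt q)}$ | $f(q)\cdot 2^{k\cdot o(2^q/\sqrt q)}$, for any computable $f$ |

- In particular, stable and admissible semantics admit runtime $f(q)\cdot2^{O(k)}$ with computable $f$. Complete semantics does not, unless FPT = W[1].
- For preferred, semi-stable, and stage semantics, we obtain runtime $2^{q\cdot2^{O(k)}}$. The third exponential thus disappears whenever $q\le 2^{O(k)}$. The power of $q$ is optimal unless 3-SAT with $m$ clauses is solvable in time $2^{O(m^{1-\delta})}$ for some $\delta>0$ (Theorems 13 and 14).

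The factor $\log q$ for admissible semantics takes the most work. The upper bound rests on a weighted form of the Moon–Moser theorem. The lower bound stores information in families of disjoint lines of the cube $\{1,2,3\}^d$.

**Related work.** DP algorithms for argumentation go back to Dvořák, Pichler, and Woltran [6]. Fichte, Hecher, and Pfandler [10] derived the triple exponential lower bound of [9] from the exponential time hypothesis (ETH). These bounds do not involve $q$.

The closest work on our parameter concerns quantified Boolean formulas. Lampis and Mitsou [16] let logarithmically many inner variables address the parts of a formula, an idea that we reuse. Eriksson et al. [8] and Grigorjew and Lampis [12] give algorithms and lower bounds for formulas with few existential variables, without restricting the treewidth. The Moon–Moser theorem [17] was applied to stable extensions by Baumann and Strass [1], and Kahn and Park [14] proved a stability version of it.

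Recent manuscripts claim to refute ETH; see Kundu et al. [15]. We do not assume ETH. Both of our assumptions follow from it, and no converse is known. The 3-SAT runtimes quoted in [15] save only polylogarithmic factors in the exponent.

## 2 Formal Background

We write $[n]=\{1,\dots,n\}$, take logarithms to base 2, and let $O^*$ suppress factors polynomial in the input size. Throughout,
$$\mu=3^{1/3},\qquad \beta_q=\binom{q}{\lfloor q/2\rfloor}=\Theta(2^q/\sqrt q).$$
As usual in parameterized complexity, little-o is effective: $o(g)$ means at most $g/\iota$ for a computable, nondecreasing, unbounded function $\iota$.

**Abstract Argumentation.** A *framework* is a finite digraph $F=(A,R)$ of *arguments* and *attacks*. A set attacks $v$ if one of its members does, and $v$ attacks a set if it attacks a member. A set $E$ *defends* $v$ if it attacks every attacker of $v$. Its *range* $E^+$ consists of $E$ and all arguments that $E$ attacks. The set $E$ is

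- *conflict-free* if it attacks none of its members;
- *admissible* if it is conflict-free and defends its members;
- *complete* if it is admissible and contains every argument that it defends;
- *stable* if it is conflict-free and $E^+=A$;
- *preferred* if it is an inclusion-maximal admissible set;
- *semi-stable* (*stage*) if it is admissible (conflict-free) and has inclusion-maximal range among such sets.

Semi-stable extensions are preferred. A conflict-free set never defends a self-attacking argument $v$: it would have to contain an attacker of $v$ and attack that attacker.

**Problem of Interest.** Fix a semantics $\mathcal S$. An instance consists of $F$, a set $P\subseteq A$, and an argument $a\in A$. A *projection* is a set $E\cap P$, where $E$ is an $\mathcal S$-extension containing $a$. The problem $\#\mathsf{PCred}_{\mathcal S}$ asks for the number of projections. We put $Q=A\setminus P$ and $q=|Q|$. In runtime bounds we assume $q\ge2$ and $k\ge1$.

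The *conflict graph* $H$ has as vertices the hidden arguments that do not attack themselves. Two of them are adjacent if one attacks the other. The independent sets of $H$ are exactly the conflict-free subsets of $Q$.

**Tree Decompositions (TDs).** Treewidth and pathwidth refer to the undirected graph underlying $F$. In time $O^*(2^{O(k)})$ one can compute a nice TD of width $O(k)$ [3, Ch. 7]. Its root and leaf bags are empty. Each inner node introduces an argument, introduces an attack between bag arguments, removes an argument, or joins two children with equal bags. Every attack is introduced once, and every argument is removed once.

**Grid Tiling.** The input is a $\kappa\times\kappa$ grid with a set $\Gamma_j\subseteq[n]^2$ of tiles for each cell $j$, where $\kappa,n\ge2$. A solution picks one tile per cell so that vertical neighbors agree in the first coordinate and horizontal neighbors in the second. Deciding whether a solution exists is W[1]-hard for the parameter $\kappa$ [3, Thm. 14.28].

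A *wire* is a pair of neighboring cells, of which the upper or left one comes *first*. There are $r=2\kappa(\kappa-1)$ wires. A tile $s$ gives a value $s_e\in[n]$ to each wire $e$ at its cell, and a solution gives each wire the same value from both ends.

## 3 A Weighted Moon–Moser Bound

Let $G=(V,E)$ be a graph, and let $N[\cdot]$ denote closed neighborhoods. For an independent set $T$, let $\operatorname{und}(T)=|V\setminus N[T]|$ be the number of vertices that it leaves undominated. Two independent sets *clash* if their union is not independent.

Distinct maximal independent sets clash, so the next lemma contains the Moon–Moser bound $\mu^n$ on their number. As in Wood's proof of that bound [19], we branch at a vertex of minimum degree.

**Lemma 1.** *Let $\lambda=1.03$. If $\mathcal F$ is a family of pairwise clashing independent sets in a graph with $n$ vertices, then $\sum_{T\in\mathcal F}\lambda^{\operatorname{und}(T)}\le\mu^n$.*

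*Proof.* We use induction on $n$; the case $n=0$ is trivial. Call $\lambda^{\operatorname{und}(T)}$ the weight of $T$.

For a vertex $w$ and a set $X\supseteq N[w]$, let $\mathcal F(w,X)=\{T\in\mathcal F\mid T\cap X\subseteq\{w\}\}$. No member of this family contains a neighbor of $w$. Hence the sets $T\setminus\{w\}$ clash pairwise in $G-X$, and in particular they are distinct. Each leaves $\operatorname{und}(T)-|X\setminus N[T]|$ vertices of $G-X$ undominated. By induction,
$$\sum_{T\in\mathcal F(w,X)}\lambda^{\operatorname{und}(T)-|X\setminus N[T]|}\le\mu^{n-|X|}.\tag{1}$$

Let $v$ have minimum degree $d$. By (1) for $(v,N[v])$, the members containing no neighbor of $v$ have total weight at most $\lambda^{d+1}\mu^{n-d-1}$. By (1) for $(w,N[w])$, those containing a given neighbor $w$ have total weight at most $\mu^{n-d-1}$. We are therefore done if
$$d+\lambda^{d+1}\le\mu^{d+1}.$$
For $d=0,1,3$, the left side is at most $1.03$, $2.07$, $4.13$, and the right side is at least $1.44$, $2.08$, $4.32$. Larger $d$ follow by induction, since $\mu d\ge d+1$ for $d\ge3$.

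Now let $d=2$, and let $w_1,w_2$ be the neighbors of $v$. Suppose first that $X=N[v]$ is a connected component, hence a triangle. Add up (1) over the three choices of $w\in X$. A member that meets $X$ appears once with its full weight. Every other member appears three times with factor $\lambda^{-3}\ge1/3$. So the total weight is at most $3\mu^{n-3}=\mu^n$.

Otherwise $w_1,w_2$ are nonadjacent, or one of them, say $w_2$, has degree at least 3. Then $X=N[w_2]\cup\{w_1\}$ has at least four vertices. By (1), the members containing $w_2$ but not $w_1$ have total weight at most $\lambda\mu^{n-4}$. Adding the members that contain $w_1$ and those that contain neither gives at most $(\lambda/\mu+1+\lambda^3)\mu^{n-3}<3\mu^{n-3}$. ∎

**Corollary 2.** *In a graph with $n$ vertices, a family of independent sets in which any two members are nested or clash has at most $35\mu^n$ members.*

*Proof.* If $T\subsetneq T'$ are independent, then $\operatorname{und}(T')<\operatorname{und}(T)$. So the members with $\operatorname{und}(T)=i$ clash pairwise, and there are at most $\lambda^{-i}\mu^n$ of them. Finally, $\sum_{i\ge0}\lambda^{-i}<35$. ∎

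**Example 3.** Let $G$ consist of $n/3$ disjoint triangles. Take all sets that, for some $i$, consist of one vertex from each of the first $i$ triangles. Any two are nested or clash, and there are $(3\mu^n-1)/2$ of them. So Corollary 2 is tight up to the constant.

## 4 Algorithms for Projected Counting with Few Hidden Arguments

Our three algorithms share one DP routine. Let $S\subseteq P$ be conflict-free. The *status* of an argument $v\in A$ records whether $v\in S$, whether $S$ attacks $v$, and whether $v$ attacks $S$. The *defense family* of $v$ is $\{T\subseteq Q\mid S\cup T\text{ defends }v\}$.

A *test* is a predicate of an argument, its status, and its defense family that can be evaluated in time $O^*(2^{O(q)})$. It is *plain* if it ignores the defense family. It *fires* on $S$ if it holds for at least one argument.

**Lemma 4.** *Given $L$ tests, we can compute, for every subset of them, the number of conflict-free sets $S\subseteq P$ on which exactly these tests fire. This takes time $O^*(2^{O(L+k\beta_q)})$, and time $O^*(2^{O(L+q+k)})$ if all tests are plain.*

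*Proof.* We traverse a nice TD bottom-up. For each bag argument $v$, a row stores

- whether $v\in S$;
- a guess $g(v)\in\{0,1\}$ of whether $S$ attacks $v$;
- two bits recording whether an attack from $S$ on $v$, or from $v$ on $S$, has been introduced;
- a family $D(v)\subseteq2^Q$ that is closed under supersets.

The row also stores which tests have fired at removed arguments. Each row has a counter, and the counters of equal rows are added. A leaf has one empty row with counter 1.

When $v$ is introduced, we branch on $g(v)$ and, if $v\in P$, on membership in $S$. We clear both bits and set $D(v)=2^Q$. When an attack $(u,v)$ is introduced, we discard the rows with $u,v\in S$ and update the bits. If $g(u)=0$, we also intersect $D(v)$ with $\{T\mid T\text{ attacks }u\}$.

At a join node, we combine rows with equal memberships and guesses. We take the disjunction of the bits, the union of the fired tests, the intersection of the families, and the product of the counters.

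When $v$ is removed, all attacks involving $v$ have been introduced. We discard the rows in which $g(v)$ is wrong and evaluate the tests at $v$.

For each conflict-free $S$, exactly one choice of guesses reaches the root. Under this choice the tests see the true statuses and defense families. So the counters at the root are correct.

By Hansel's theorem [13], at most $3^{\beta_q}$ subfamilies of $2^Q$ are closed under supersets. We store only rows that occur, so a table has at most $2^L(16\cdot3^{\beta_q})^{O(k)}$ rows. For plain tests we omit the families $D(v)$. Both time bounds follow, using $q\le\beta_q$. ∎

**Stable and Complete Semantics.** Here one test per candidate set $T\subseteq Q$ suffices.

**Theorem 5.** *$\#\mathsf{PCred}_{\mathcal S}$ can be solved in time*

1. *$O^*(2^{O(3^{q/3}+k)})$ for stable semantics, and*
2. *$O^*(2^{O(2^q+k\beta_q)})$ for complete semantics.*

*Proof.* (1) For each $B\subseteq Q$, we count the projections $S$ that attack exactly the hidden arguments in $B$. We check this condition with $q$ plain tests.

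If $S\cup T$ is stable with $T\subseteq Q$, then $T$ is a stable extension of the subframework induced by $Q\setminus B$. These extensions clash pairwise in $H$, so there are at most $\mu^q$ of them. For each such $T$ we use a plain test that holds for $v$ if

- $v\in T$ and $v$ attacks $S$, or
- $v\notin(S\cup T)^+$, or
- $v=a\notin S\cup T$.

Then $S$ is a projection if and only if one of these tests does not fire. We apply Lemma 4 once for each $B$, with $L\le q+\mu^q$.

(2) For each conflict-free $T\subseteq Q$ we use a test that holds for $v$ if

- $v\in T$ and $v$ attacks or is attacked by $S$, or
- exactly one of "$v\in S\cup T$" and "$S\cup T$ defends $v$" is true, or
- $v=a\notin S\cup T$.

Again $S$ is a projection if and only if some test does not fire. We apply Lemma 4 with $L\le2^q$. ∎

**Admissible Semantics.** There can be $2^q$ candidates for the hidden part of an admissible set. We inspect only $O(\mu^q)$ of them, chosen adaptively.

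Fix a conflict-free $S\subseteq P$, and let $T\subseteq Q$ be conflict-free. An argument $h\in T$ is *blocked in $T$* if it attacks $S$, is attacked by $S$, or is not defended by $S\cup T$. We call $T$ *closed* if none of its members is blocked in $T$. We call $T$ *sufficient* if $S\cup T$ contains $a$ and defends all members of $S$. Thus $S$ is a projection if and only if some $T$ is closed and sufficient. The definitions give:

(i) If $h$ is blocked in $T$, then no closed subset of $T$ contains $h$.

(ii) If $T$ is not sufficient, then neither is any subset of $T$.

Fix orders on $Q$ and on its subsets. A *query* to $T$ returns the first argument blocked in $T$. If there is none, it reports whether $T$ is sufficient. Listing 1 accesses $S$ only through queries. In it, $M$ and $M'$ range over the maximal independent sets of $H$.

**Listing 1.** Deciding whether $S$ is a projection.

```
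1  C[M] ← M for every M
2  repeat
3      while C[M] ⊆ M' and C[M] ⊈ C[M'] for some M, M' do
           C[M] ← C[M] ∩ C[M'] for the first such pair
4      if all inclusion-maximal sets among the C[M] have been queried
           then return no
5      query the first such set T that has not been queried
6      if T is closed and sufficient then return yes
7      if the answer is an argument h
           then C[M] ← T \ {h} for every M with C[M] = T
```

**Lemma 6.** *Listing 1 is correct and makes at most $35\mu^q$ queries.*

*Proof.* The sets $C[M]$ only shrink and no set is queried twice, so the procedure terminates. We first show:

(∗) When $T$ is queried, $C[M']=T$ for every $M'\supseteq T$.

Indeed, $T=C[M]$ for some $M$. Line 3 has finished, so $T\subseteq C[M']$. Equality follows because $T$ is maximal.

Suppose that two queried sets do not clash. Then some $M$ contains both. By (∗), both are values of $C[M]$, so they are nested. Corollary 2 now bounds the number of queries.

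For correctness, we use the invariant that every closed subset of $M$ is contained in $C[M]$. Line 7 preserves it by (i). In Line 3, a closed subset of $M$ lies in $C[M]\subseteq M'$, and hence in $C[M']$. So Line 3 preserves it too.

The answer *yes* is clearly correct. If a query to $T$ returns an argument $h$, then by (∗) $h$ is deleted from $C[M]$ for every $M\supseteq T$. So $T$ never occurs again. When the procedure returns *no*, every maximal set among the $C[M]$ has therefore been reported as not sufficient. By the invariant, every closed set is contained in one of these sets. By (ii), no closed set is sufficient. ∎

**Theorem 7.** *For admissible semantics, $\#\mathsf{PCred}_{\mathcal S}$ can be solved in time $O^*(2^{O(3^{q/3}\log q+k)})$.*

*Proof.* A query has at most $q+2$ possible answers. We enumerate all sequences of at most $35\mu^q$ answers on which Listing 1 stops with *yes*. There are $2^{O(\mu^q\log q)}$ of them, and each determines the queried sets. Every projection produces exactly one such sequence, and no other conflict-free $S\subseteq P$ produces any.

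Each answer can be verified with two plain tests. The answer $h$ to $T$ means that the test for "$h$ is blocked in $T$" fires and the test for "an earlier argument is blocked in $T$" does not. The other two answers are verified by tests for "some argument is blocked in $T$" and "$T$ is not sufficient".

These are plain tests because a failure of defense is witnessed by a single argument: an attacker of $h$, or of $S$, that is attacked by neither $S$ nor $T$. The remaining conditions can be read off the status of $h$ or $a$. So Lemma 4 counts the sets $S$ that produce a given sequence in time $O^*(2^{O(\mu^q+k)})$. ∎

## 5 Lower Bounds

We reduce from Grid Tiling. Our frameworks do not compare the two values on a wire for equality. They check another relation, whose matrix is invertible, and for counting this is enough. The use of matrix inversion in such lower bounds follows Curticapean, Lindzey, and Nederlof [2].

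**Changing the Relation on the Wires.** Let $K$ be an $n\times n$ matrix with entries 0 and 1. It is *unimodular* if $\det K=\pm1$.

In a *$K$-tiling instance*, each cell has a nonempty list of *options*, possibly with repetitions. An option gives a value in $[n]$ to each wire at its cell. A *selection* picks one list position per cell. It is *good* if $K[x,y]=1$ for every wire, where $x$ and $y$ are the values from its first and second cell.

**Lemma 8.** *Given a Grid Tiling instance and a unimodular $K$ of order $n$, we can decide the instance in polynomial time with an oracle that counts the good selections of $K$-tiling instances on the same grid.*

*Proof.* The matrix $K^{-1}$ is integral. Give each of the at most $n^4$ possible options $o$ of cell $j$ the weight
$$w_j(o)=\sum_{s\in\Gamma_j}\ \prod_{e:\ j\text{ is first}}\mathbf 1[o_e=s_e]\ \prod_{e:\ j\text{ is second}}K^{-1}[o_e,s_e].$$
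Consider the sum of $\prod_jw_j(o_j)$ over all good choices of one option $o_j$ per cell. Expand the weights and fix the tiles. A wire $e$ with tiles $s,s'$ at its ends then contributes the factor
$$\sum_yK[s_e,y]\,K^{-1}[y,s'_e]=\mathbf 1[s_e=s'_e].$$
So the sum equals the number $N$ of solutions.

For a prime $\pi$, list each option $o$ of cell $j$ with the multiplicity in $[\pi]$ that is congruent to $w_j(o)$. The number of good selections is then congruent to $N$ modulo $\pi$. Since $N\le n^{2\kappa^2}$, the first $\lceil2\kappa^2\log n\rceil+1$ primes suffice to decide whether $N=0$. These primes are polynomially bounded. ∎

Our matrices come from a classical factorization, cf. Wilf [18].

**Lemma 9.** *The following matrices, indexed by $X,Y\in\mathcal D$, are unimodular.*

1. *$K[X,Y]=\mathbf 1[X\cap Y=\emptyset]$, where $\mathcal D$ is a finite family of sets closed under subsets.*
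2. *$K[X,Y]=\prod_{i\le\ell}\mathbf 1[X_i\cap Y_i\ne\emptyset]$, where $\mathcal D$ is a finite family of $\ell$-tuples of nonempty sets, closed under replacing components by nonempty subsets.*

*Proof.* Order $\mathcal D$ by (componentwise) inclusion. By inclusion–exclusion, $K[X,Y]=\sum_{Z\le X,\,Z\le Y}\epsilon(Z)$. Here $\epsilon(Z)=(-1)^{|Z|}$ in case (1), and $\epsilon(Z)=\prod_i(-1)^{|Z_i|+1}$ in case (2). Thus $K=U^{\mathsf T}\operatorname{diag}(\epsilon)\,U$, where $U[Z,X]=\mathbf 1[Z\le X]$. In any linear extension of the order, $U$ is triangular with unit diagonal. ∎

If such a family has at least $n$ members, we keep the first $n$ in the lexicographic order of their characteristic vectors and identify them with $[n]$. This preserves the closure property. For the families below, backtracking lists these members in time polynomial in $n$ and the length of the vectors.

**Selectors and Probes.** All three reductions share the following construction. There are a credulous argument $t$ and a set $Q$ of hidden arguments. All arguments outside $Q$ belong to $P$.

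For a cell with options $o_1,\dots,o_z$, we add *literals* $x_i,\bar x_i$ for $0\le i\le z$, where $x_i$ and $\bar x_i$ attack each other. For each of the sets
$$\{\bar x_0\},\qquad\{x_z\},\qquad\{x_i,\bar x_i\}\ \ (0\le i\le z),\qquad\{\bar x_{i-1},x_i\}\ \ (1\le i\le z),$$
we add a *guard*. It is attacked by the members of that set, and it attacks itself and $t$.

A conflict-free set of these literals attacks all guards of the cell exactly if it equals $\{\bar x_0,\dots,\bar x_{i-1},x_i,\dots,x_z\}$ for some $i\in[z]$. This set represents position $i$. For a selection $\omega$, let $S_\omega$ consist of $t$ and the literals that represent $\omega$.

A *probe* $\langle W,g\rangle$, for $W\subseteq Q$ and an argument $g$, is a fresh argument that is attacked by all members of $Q\setminus W$ and attacks itself and $g$. Each reduction specifies some *fixed* probes, and a set of probes for every wire $e$ and value $X$. An option $o_i$ that gives value $X$ to $e$ receives its own copies of the latter. These copies are additionally attacked by $x_{i-1}$ and $\bar x_i$.

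The probes that $S_\omega$ does not attack are called *active*. They are the fixed probes and those of the selected options. For $T\subseteq Q$, the set $S_\omega\cup T$ fails to attack $\langle W,g\rangle$ exactly if this probe is active and $T\subseteq W$.

Literals, guards, and probes have a path decomposition with bags $\{x_{i-1},\bar x_{i-1},x_i,\bar x_i,v\}$, where $v$ is a single guard or probe.

**Lemma 10.** *Let $c=\lceil\log_3r\rceil$, $d\ge3$, and $q=3(c+d)$. Suppose that*

1. *$\mathcal S$ is stable semantics and $\log n\le3^d$, or*
2. *$\mathcal S$ is admissible semantics and $\log n\le3^{d-3}\log d$.*

*Then there is a unimodular $K$ of order $n$ such that the good selections of any $K$-tiling instance with $r$ wires can be counted with one call to $\#\mathsf{PCred}_{\mathcal S}$. The framework has $q$ hidden arguments and pathwidth at most $q+5$. The matrix and the framework are computable in time polynomial in $n$, $2^q$, and the instance size.*

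*Proof.* Let $Q$ consist of $c+d$ disjoint triangles of mutually attacking arguments. Adding $Q\cup\{t\}$ to the bags above gives width at most $q+5$. All probes will have their target in $Q\cup\{t\}$.

Every admissible set containing $t$ has the form $S_\omega\cup T$, with $T\subseteq Q$ conflict-free. Say that $\langle W,g\rangle$ *rejects* $T$ if $T\subseteq W$ and $g\in T\cup\{t\}$. Literals and hidden arguments counterattack all their attackers other than probes. Hence, for conflict-free $T$, the set $S_\omega\cup T$ is admissible exactly if no active probe rejects $T$. If all probes have target $t$, it is stable exactly if, in addition, $T$ meets every triangle.

Give each wire $e$ a distinct *address* $B_e$, consisting of one argument from each of the first $c$ triangles. A *point* consists of one argument from each of the last $d$ triangles. A *line* is a point with one argument deleted. Every line is a subset of three points, and every point has $d$ lines as subsets.

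We use a fixed probe $\langle W,t\rangle$ for each conflict-free $W\subseteq Q$ that contains no address or misses at least two of the last $d$ triangles. This family is closed under subsets, so the fixed probes reject exactly its members. The remaining sets have the form $B_e\cup L$, where $L$ is a point or a line. Among these, the probes of wire $e$ defined below can reject only sets with address $B_e$.

(1) The values are sets of points, and there are $2^{3^d}\ge n$ of them. The probes for value $X$ on wire $e$ are $\langle B_e\cup M,t\rangle$ for all points $M\notin X$. If $e$ receives the values $X$ and $Y$ under $\omega$, then $S_\omega\cup B_e\cup M$ is stable exactly if $M\in X\cap Y$.

(2) The values are *matchings*: sets of lines no two of which are subsets of a common point. To count them, put $j=3^{d-3}$. There are $9dj$ lines, and each shares a point with at most $3d$ lines, including itself. We can therefore pick $j$ lines of a matching one after another, with at least $6dj$ choices at each step. This gives at least $(6dj)^j/j!\ge d^j\ge n$ matchings.

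For value $X$ on wire $e$, there is one probe per point $M$:
$$\begin{cases}\langle B_e\cup M,\ h\rangle&\text{if }M\setminus\{h\}\in X\text{ for some }h\in M,\\ \langle B_e\cup M,\ t\rangle&\text{otherwise.}\end{cases}$$
The argument $h$ is unique because $X$ is a matching. In either case the probe rejects $B_e\cup M$.

Now consider a line $L$. Only the probes of points $M\supseteq L$ can reject $B_e\cup L$. If $L\in X$, the target of such a probe is the argument in $M\setminus L$, so it does not reject. If $L\notin X$, the target is $t$ or a member of $L$, so it rejects. Hence, if $e$ receives the values $X$ and $Y$, the surviving sets with address $B_e$ are exactly the sets $B_e\cup L$ with $L\in X\cap Y$.

In both cases, $S_\omega$ is not a projection exactly if the two values on every wire are disjoint. This says that $\omega$ is good for the matrix of Lemma 9(1). We obtain the number of good selections by subtracting the projected count from the product of the list lengths. ∎

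Complete semantics forces defended arguments into the extension. We use this to let every additional unit of width carry up to about $\beta_q$ further bits.

**Lemma 11.** *Let $\ell=\lfloor\beta_q/r\rfloor\ge1$ and $n\le(2^b-1)^\ell$. Then the conclusion of Lemma 10 holds for complete semantics, with two calls, pathwidth at most $q+b+8$, and time polynomial also in $b$.*

*Proof.* Let $Q$ consist of $q$ arguments with no attacks among them. Each $h\in Q$ attacks, and is attacked by, its own self-attacking argument $h^*$. We add *sentinels* $u_1,\dots,u_b$, which are attacked only by probes.

We also add an argument $t'$ with two self-attacking attackers. One of them is attacked by $t$, and the other by every sentinel. Put $Q$, the sentinels, $t$, $t'$, and the two attackers of $t'$ into all bags, and treat each $h^*$ like a probe. This gives width at most $q+b+8$.

A complete extension contains $t'$ exactly if it contains $t$ and a sentinel. All these arguments lie in $P$. So the projected count for $t$ minus the projected count for $t'$ is the number of projections that contain $t$ and no sentinel. The extensions behind these projections have the form $S_\omega\cup T$ with $T\subseteq Q$.

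The fixed probes are $\langle W,t\rangle$ for all $W\subseteq Q$ with $|W|<\lfloor q/2\rfloor$. Choose pairwise distinct sets $W_{e,i}\subseteq Q$ of size $\lfloor q/2\rfloor$, one for each wire $e$ and each $i\in[\ell]$. The values are $\ell$-tuples of nonempty subsets of $[b]$. The probes for value $X$ on wire $e$ are
$$\langle W_{e,i},u_j\rangle\qquad\text{for all }i\in[\ell]\text{ and }j\in[b]\setminus X_i.$$

The set $S_\omega\cup T$ is always conflict-free, and it is admissible exactly if $|T|\ge\lfloor q/2\rfloor$. It does not defend $t'$, a self-attacking argument, or a literal outside $S_\omega$. It defends no $h\in Q\setminus T$ either, since it does not attack $h^*$.

So $S_\omega\cup T$ is complete exactly if $|T|\ge\lfloor q/2\rfloor$ and every sentinel $u_j$ has an active probe $\langle W,u_j\rangle$ with $T\subseteq W$. This forces $T=W_{e,i}$ for some $e$ and $i$. If $e$ receives the values $X$ and $Y$, the condition then says that each $j$ is missing from $X_i$ or from $Y_i$, that is, $X_i\cap Y_i=\emptyset$.

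Thus $S_\omega$ is not a projection exactly if $\omega$ is good for the matrix of Lemma 9(2). We subtract as before. ∎

Lemmas 8, 10, and 11 yield the lower bounds.

**Theorem 12.** *Unless FPT = W[1], $\#\mathsf{PCred}_{\mathcal S}$ cannot be solved in time*

1. *$O^*(2^{o(3^{q/3})})$ for stable semantics, even at pathwidth at most $q+5$;*
2. *$O^*(2^{o(3^{q/3}\log q)})$ for admissible semantics, even at pathwidth at most $q+5$;*
3. *$O^*(f(q)\cdot2^{k\cdot o(\beta_q)})$ for complete semantics, for any computable $f$.*

*Proof.* In each case we derive a fixed-parameter algorithm for Grid Tiling.

(1, 2) Let $g(q)$ be $3^{q/3}$ or $3^{q/3}\log q$, respectively. Assume an algorithm with runtime $O^*(2^{g(q)/\iota(q)})$. Choose the least $d\ge3$ permitted by Lemma 10. Then $3^d=O(\log n)$ in case (1), and $3^d\log d=O(\log n)$ in case (2). Since $3^c\le3r$ and $\log q=O(r\log d)$, both cases give
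$$g(q)=O(r^2\log n).$$
Moreover, $2^q\le(3^{c+d})^2$ is polynomially bounded.

If $\iota(q)\ge r^2$, every oracle call takes polynomial time, and Lemma 8 decides the instance in polynomial time. Otherwise $q$, and hence $n$, is bounded by a computable function of $\kappa$. We then use brute force.

(3) Assume an algorithm with runtime $O^*(f(q)\cdot2^{k\beta_q/\iota(q)})$. Choose the least $q$ with $\beta_q\ge r$ and $\iota(q)\ge r$. It depends only on $\kappa$. Let $\ell=\lfloor\beta_q/r\rfloor$ and $b=\lceil(\log n)/\ell\rceil+1$. Then $(2^b-1)^\ell\ge n$, so Lemma 11 applies, with $k\le q+10+(\log n)/\ell$. As $\beta_q/\iota(q)\le2\ell$,
$$k\beta_q/\iota(q)\le2\ell(q+10)+2\log n.$$
So each oracle call in Lemma 8 takes fixed-parameter time. ∎

In parts (1) and (2) we have $k\le q+5$. An additional runtime factor of $2^{2^{o(k)}}$ therefore does not help.

## 6 Preferred, Semi-Stable, and Stage Semantics

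For these semantics, the known algorithms are double exponential in $k$ even without projection. We show that projection multiplies the exponent by only $q\cdot2^{O(k)}$. The proof closes a set of TD nodes under lowest common ancestors, as is done for protrusion decompositions [11].

**Theorem 13.** *For preferred, semi-stable, and stage semantics, $\#\mathsf{PCred}_{\mathcal S}$ can be solved in time $O^*(2^{q\cdot2^{O(k)}})$.*

*Proof.* We use two nondeterministic bottom-up automata on a nice TD. Their input is a set $E\subseteq A$, and they read whether $v\in E$ at the node that removes $v$.

The first accepts if $a\in E$ and $E$ is admissible. The second accepts if some admissible $E'$ satisfies $E\subsetneq E'$ (for preferred semantics) or $E^+\subsetneq(E')^+$ (otherwise). For stage semantics, read "conflict-free" for "admissible". We want the sets $E$ that the first automaton accepts and the second rejects.

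Both automata need only $s=2^{O(k)}$ states. For each bag argument, they keep guessed memberships in $E$ and $E'$, and the two attack bits of Lemma 4 for each of these sets. Conflicts are detected when attacks are introduced. When $v$ is removed, the guess is compared with the input, and the admissibility and inclusion conditions are checked at $v$. One more bit records that the inclusion is strict.

The *type* of $E$ at a node is the pair of sets of states that the automata can reach there. It depends only on the arguments removed so far. The *row* of $S\subseteq P$ is the set of types of $S\cup T$ over all $T\subseteq Q$.

A row can be computed in time $O^*(2^{O(s)})$ from the rows at the children and, if an argument of $P$ is removed, its input bit. If a hidden argument is removed, we take the types for both values of its bit. At a join node all pairs of types combine, because the two subtrees remove disjoint sets of arguments. The row at the root tells whether $S$ is a projection.

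We store only the rows that occur. Each has a counter for the subsets of the removed projection arguments that produce it. It remains to bound the number of rows at a node $\tau$.

In the subtree of $\tau$, mark $\tau$, every node that removes a hidden argument, and every join node that has such a node in the subtrees of both children. There are at most $2q+1$ marked nodes. The unmarked nodes form at most $4q+2$ connected pieces. At most one marked node is a child of any given piece, since the lowest common ancestor of two such nodes would lie in the piece and be marked.

All input bits read inside a piece are determined by $S$. For each automaton, the piece therefore acts as a relation between entering and leaving states, or as a set of leaving states. These relations and sets, together with the bit of $S$ read at $\tau$ if there is one, determine the row. Hence at most $2\cdot2^{2s^2(4q+2)}=2^{q\cdot2^{O(k)}}$ rows occur. ∎

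In particular, runtime $O^*(2^{2^{2^{o(k)}}})$ is achievable whenever $q\le2^{2^{o(k)}}$. The triple exponential lower bounds of [9, 10] thus need doubly exponentially many hidden arguments.

**Lower Bound.** To show that the power of $q$ is optimal, we need a reduction of nearly linear size. Its last step combines gadgets of Dunne and Bench-Capon [5] and of Dvořák and Woltran [7].

**Theorem 14.** *Let $\mathcal S$ be preferred, semi-stable, or stage semantics, and let $0<\varepsilon<1$. If $\#\mathsf{PCred}_{\mathcal S}$ can be solved in time $O^*(2^{q^{1-\varepsilon}\cdot2^{2^{o(k)}}})$, then 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\varepsilon/2})}$.*

*Proof.* Let $\varphi$ have $m$ nonempty clauses. Give all literals over its variables distinct binary codes of a common length $O(\log m)$.

For each clause $j$, put two variables into a set $X$. Each of their four assignments names a literal of the clause, and every literal is named by at least one. Put two further variables $y_j,y'_j$ into a set $Y$.

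An assignment $\alpha$ to $X\cup Y$ defines two sets. The set $\Lambda$ contains the named literals of the clauses $j$ with $y_j$ true. The set $\Lambda'$ contains the negations of the named literals of the clauses $j$ with $y'_j$ true. Call $\alpha$ a *refutation* if $\Lambda$ and $\Lambda'$ are the same singleton. An assignment to $X$ extends to a refutation exactly if it names two complementary literals. So $\varphi$ is satisfiable exactly if fewer than $4^m$ assignments to $X$ extend to a refutation.

The assignment $\alpha$ is not a refutation exactly if, at some code position, the bits occurring in $\Lambda$ and those occurring in $\Lambda'$ do not form the same singleton. An automaton with $O(\log m)$ states can guess the position and check this while scanning the clauses.

Encode its successive states by blocks $Z_0,\dots,Z_m$ of $O(\log\log m)$ variables, with union $Z$. Let the CNF $\psi$ have one clause excluding each non-initial value of $Z_0$ and each non-accepting value of $Z_m$. For every $j$, it also has one clause excluding each illegal joint value of $Z_{j-1}$, $Z_j$, and the four variables of clause $j$. Then $\psi$ has size $m(\log m)^{O(1)}$, and $\psi|_\alpha$ is unsatisfiable exactly if $\alpha$ is a refutation.

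The framework has the following arguments:

- the literals over $X\cup Y\cup Z$, where complementary literals attack each other;
- an argument $t$ and an isolated argument $a$;
- the clauses of $\psi$, each attacked by its literals and attacking $t$;
- a self-attacking argument $w$, attacked by $t$ and attacking all literals over $Z$;
- for each literal $l$ over $X\cup Y$, a self-attacking argument $l^*$ attacked by $l$.

It has $m(\log m)^{O(1)}$ arguments. Its pathwidth is $O(\log\log m)$: keep $t$ and $w$ in every bag, and handle the steps of the automaton in order, one clause of $\psi$ at a time.

We identify assignments with sets of literals. We claim that the extensions without $t$, restricted to the literals over $X\cup Y$, are exactly the refutations.

*Preferred and semi-stable semantics.* Let $E$ be preferred with $t\notin E$. Then $E$ does not attack $w$, so it contains no literal over $Z$. If $E$ contains a clause, it contains the complements of all literals of that clause. So if $E$ had neither literal of a variable in $X\cup Y$, we could add one and remain admissible. Hence $E$ contains a full assignment $\alpha$.

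If some $\zeta$ satisfied $\psi|_\alpha$, then $E$ would contain no clause. It would then be a proper subset of the admissible set $\alpha\cup\zeta\cup\{a,t\}$. So $\alpha$ is a refutation.

Conversely, a refutation $\alpha$ is admissible, so there is a semi-stable $E$ with $\alpha^+\subseteq E^+$. The arguments $l^*$ force $\alpha\subseteq E$. As $\psi|_\alpha$ is unsatisfiable, $E$ cannot defend $t$. Since semi-stable extensions are preferred, the claim follows for both semantics.

*Stage semantics.* For full assignments $\alpha$ and $\zeta$, let $E_{\alpha,\zeta}$ consist of $a$, the true literals, the falsified clauses, and $t$ if no clause is falsified. This set is conflict-free. Put
$$R_\alpha=A\setminus\bigl(\{w\}\cup\{l^*\mid l\notin\alpha\}\bigr).$$
The range of $E_{\alpha,\zeta}$ is $R_\alpha\cup\{w\}$ if $\psi$ is satisfied, and $R_\alpha$ otherwise.

A stage extension $E$ without $t$ has $E^+\subseteq R_\alpha$ for some $\alpha$. By maximality, $E^+=R_\alpha$, so $\alpha\subseteq E$. Also by maximality, no $\zeta$ satisfies $\psi|_\alpha$.

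Conversely, let $\alpha$ be a refutation. A conflict-free set whose range properly contains $R_\alpha$ must contain $\alpha$ and have $w$ in its range. It then contains $t$ and no clause, so its literals attack every clause. This contradicts the unsatisfiability of $\psi|_\alpha$. Hence $E_{\alpha,\zeta}$ is a stage extension, and the claim is proved.

Let $P$ consist of $t$ and the literals over $X$. Every extension contains $a$. By the claim, the projected count for $a$ minus that for $t$ is the number of assignments to $X$ that extend to a refutation. So two calls decide $\varphi$. In these calls, $q\le m^{1+o(1)}$ and $2^{2^{o(k)}}\le m^{o(1)}$, which gives the stated runtime. ∎

## 7 Conclusion and Outlook

Large projection sets do allow faster algorithms than those of [9]. Assuming FPT ≠ W[1], the optimal exponents in terms of the number $q$ of hidden arguments are $\Theta(3^{q/3})$ for stable and $\Theta(3^{q/3}\log q)$ for admissible semantics, when a factor $2^{O(k)}$ is allowed. Under the same assumption, the optimal coefficient of $k$ in the exponent for complete semantics is $\Theta(2^q/\sqrt q)$. For the other three semantics, the exponent is at most $q\cdot2^{O(k)}$, and the power of $q$ is optimal under the 3-SAT assumption of Theorem 14.

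Two questions remain. The frameworks of Section 5 keep all hidden arguments in every bag, and we have not determined the exact trade-off when $k$ is much smaller than $q$. We have also left open whether, for small projection sets, one can do substantially better than testing all $2^{|P|}$ candidates.
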